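\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cY}{\mathcal Y}
\newcommand{\dto}{\stackrel{d}{\to}}

\title[Tipping Points and Random Lattices]{Tipping Points and Random Lattices\\ in Learning Preferences from the Past}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Users who choose repeatedly between two options are often modelled by letting the probability of the first option be an increasing function $h$ of its past frequency. Sadhukhan, Banerjee, Maulik and Roy estimate $h$ by monotone maximum likelihood from $N$ histories, but their theory excludes both long histories and this basic frequency model. We find the optimal rate, the limit law of the estimator and the limit law of the likelihood ratio statistic in that model, at a typical point of $(0,1)$. They are governed by the slope $b$ of $h$ at the repelling fixed point from which users reach the point. For long histories and $1<b<2$, the rate is $N^{-1/(3(b-1))}$, the limit is a stable mixture of Chernoff laws, and the Banerjee--Wellner pivot is valid. For $b>2$, the rate is $N^{-2/(b+4)}$ and the limits are new distributions built from a Haar random lattice. With no such fixed point, the rate is $(\log N)^{-2}$. We also give a confidence interval that is valid in finite samples and has length of optimal order in all these regimes.
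\end{abstract}

\maketitle

\section{Introduction}

A listener who keeps returning to one genre, or a household that keeps buying one brand, becomes more likely to do so again. The simplest description of this behavior makes the probability of choosing the first of two options a function $h$ of the fraction of past occasions on which it was chosen. This is the urn of \cite{HLS}, or equivalently the generalized elephant random walk of \cite{MRS}. A parametric family of such rules was fitted to experiments on ants in \cite{LS}.

Recently, Sadhukhan, Banerjee, Maulik and Roy \cite{SBMR} proposed to assume only that $h$ is non-decreasing, and to estimate it by maximum likelihood from the histories of $N$ users. They allow each choice to carry an intensity. They obtain the rate $N^{-1/3}$, Chernoff's limit for the estimator, and the pivotal limit $\mathbb D$ of \cite{BW} for the likelihood ratio statistic.

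These theorems need the weighted frequency to have a density, and the histories to have bounded length. The first condition excludes equal intensities, for which the frequency is a fraction $k/t$. Yet equal intensities give the urn and the walk that motivate the model, and in the MovieLens analysis of \cite{SBMR} they predicted about as well as ratings did. With equal intensities and bounded histories only finitely many values of $h$ are identified, so the second condition must go as well. It is not clear how much longer histories help, because each user settles near a fixed point of $h$ and passes any other point only finitely often.

In this article we determine how well $h(r)$ can be learned in the equal-intensity model, at a typical point $r$. Call a fixed point $u$ of $h$ with slope $b=h'(u)>1$ a \emph{tipping point}. If $r$ lies between two consecutive fixed points, exactly one of them is a tipping point, and its slope decides the answer. Table~\ref{tab} shows the result for long histories. Our theorems also describe the dependence on the length of the histories, and show that no estimator has a better rate.

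\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Position of $r$ & Rate & Estimator & Likelihood ratio\\
\midrule
$1<b<2$ & $N^{-1/(3(b-1))}$ & stable mixture of Chernoff laws & $\mathbb D$\\
$b=2$ & $(N\log N)^{-1/3}$ & Chernoff's law & $\mathbb D$\\
$b>2$ & $N^{-2/(b+4)}$ & lattice law $\mathbb Z_b$ & lattice law $\mathbb D_b$\\
beyond all fixed points & $(\log N)^{-2}$ & Farey gap law & $0$\\
\bottomrule
\end{tabular}
\caption{Optimal rates and limit laws for long histories.}\label{tab}
\end{table}

The mechanism is as follows. A user who is near $r$ late in her history has lingered at a tipping point, and the chance of finding her at a given fraction $k/t$ is of order $t^{-b}$. When $b<2$, a few very undecided users supply almost all the information. When $b>2$, the information sits on fractions with denominators of order $N^{1/(b+4)}$, and their arithmetic survives in the limit.

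Section~\ref{sec2} describes the model and the estimation methods. The results are stated in Section~\ref{sec3} and illustrated in Section~\ref{sec4}. Section~\ref{sec5} lists what remains open, and Section~\ref{sec6} contains the proofs.

\section{Estimation of Preference Probabilities under Equal Intensities}\label{sec2}

\subsection{Setup and the Model}
A user makes choices $U_1,U_2,\ldots\in\{0,1\}$. With $S_t=U_1+\dots+U_t$ and $R_t=S_t/t$,
\[
\PP(U_1=1)=q\in(0,1),\qquad \PP(U_{t+1}=1\mid U_1,\dots,U_t)=h(R_t).
\]
We observe the first $T+1$ choices of $N$ independent users, where $T=T_N$ is non-random. The observations are the pairs $(R^{(j)}_t,U^{(j)}_{t+1})$ with $j\le N$ and $t\le T$. For an interval $I$, let
\[
F(I)=\sum_{j,t}\mathbf 1\{R^{(j)}_t\in I\},\qquad G(I)=\sum_{j,t}U^{(j)}_{t+1}\mathbf 1\{R^{(j)}_t\in I\}.
\]

\subsection{Estimation Methods}
We study the procedures of \cite{SBMR} without change. The estimator $\hat h_N$ maximizes the likelihood over non-decreasing functions, and is extended as a right-continuous step function. Given $r$, let $\ell(\theta)$ be the largest log-likelihood of a non-decreasing function that is at most $\theta$ at the observed points $\le r$ and at least $\theta$ at the others. The likelihood ratio at the true value is given by
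\[
\log\lambda_N=\max_\theta\ell(\theta)-\ell(h(r)).
\]

For independent observations with a design density, the theory of these statistics is classical \cite{BW,GJ}, and the optimality of the estimator under more general independent designs was studied in \cite{Cator}. The closest work on discrete designs is \cite{TBK}. There the design is a regular grid chosen by the experimenter, and a discrete analogue of Chernoff's law appears at one critical spacing. Our design is produced by the responses themselves, and is dense but purely atomic. For every $b>2$ it is critical without any tuning.

We also consider a confidence interval based on sample splitting. Let $F'$ be computed from the first $\lfloor N/2\rfloor$ users, and $F'',G''$ from the rest. Let $\hat\epsilon$ be the smallest $\epsilon\in\{1,\frac12,\frac14,\dots\}$ with $\epsilon^2F'[r-\epsilon,r+\epsilon]\ge1$, or $1$ if there is none. Put $\epsilon_i=2^i\hat\epsilon$, $I_i^+=[r,r+\epsilon_i]$ and $I_i^-=[r-\epsilon_i,r]$. Define
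\begin{equation}\label{ci}
\mathcal C_N=\Big[\sup_{i\ge0}h_i^-,\ \inf_{i\ge0}h_i^+\Big],\qquad
h_i^\pm=\frac{G''(I_i^\pm)}{F''(I_i^\pm)}\pm\Big(\epsilon_i+\frac{\log(2^{i+2}/\alpha)}{8\epsilon_iF''(I_i^\pm)}\Big),
\end{equation}
omitting terms with $F''(I_i^\pm)=0$. Combining one-sided local bounds over several scales is a known device; see \cite{Dumbgen,CLX,MRCS}.

\section{Theoretical Results}\label{sec3}

The following three assumptions are in force unless stated otherwise.

\begin{assumption}\label{a1}
The function $h:[0,1]\to(0,1)$ is three times continuously differentiable, $h'>0$ on $(0,1)$, and $h'(u)\ne1$ whenever $h(u)=u$.
\end{assumption}

The fixed points then cut $(0,1)$ into finitely many open intervals. We call the first and the last of them \emph{outer} and the others \emph{inner}. Fix one of these intervals, $J$. If it is inner, exactly one of its endpoints is a tipping point $u$, and we put $b=h'(u)>1$.

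\begin{assumption}\label{a2}
As $N\to\infty$, we have $T\to\infty$ and $\log T=o(N)$.
\end{assumption}

\begin{assumption}\label{a3}
The point $r$ is drawn, independently of the data, from a probability density on $J$.
\end{assumption}

Assumption~\ref{a3} is what we mean by a typical point. It corresponds to measuring the error on average over $r$, as the test error of \cite{SBMR} does. Fixed values of $r$ are discussed in Section~\ref{sec4}.

We first need the probabilities $p_t(k)=\PP(S_t=k)$ of a single user.

\begin{proposition}\label{llt}
\textup{(a)} If $J$ is inner, there is a positive continuous function $\kappa$ on $J\cup\{u\}$, satisfying $\big((h(x)-x)\kappa(x)\big)'=(b-1)\kappa(x)$, such that $t^bp_t(k)-\kappa(k/t)\to0$ uniformly for $k/t$ in compact subsets of $J\cup\{u\}$.

\textup{(b)} If $J$ is outer, there is a positive continuous function $\rho$ on $J$ such that $t^{-1}\log p_t(k)+\rho(k/t)\to0$ uniformly for $k/t$ in compact subsets of $J$.
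\end{proposition}

Part (b) is a uniform version of a result of \cite{Franchini}. The exponent in (a) agrees with a conjecture in that paper, and related power laws for particular rules appear in \cite{JSS,Jack}. We prove the local form that we need.

To describe the limits, call a measure $\cF$ on $\mathbb R$ \emph{admissible} if it is finite on bounded sets, has full support, has no atom at $0$, and gives infinite mass to both half-lines. Let $\mathbb B$ be a two-sided Brownian motion. Let $\cM$ be the additive function of intervals given by $\cM(0,x]=\mathbb B(\cF(0,x])$ and $\cM(-x,0]=-\mathbb B(-\cF(-x,0])$ for $x>0$. Put
\begin{equation}\label{limit}
\cY(I,a)=\cM(I)+\int_I(y-a)\,\cF(dy),\qquad
\Delta_\cF(a)=\sup_{x\le0}\cY((x,0],a)+\inf_{x\ge0}\cY((0,x],a).
\end{equation}
By Lemma~\ref{limlem}, $\Delta_\cF$ has a unique zero $Z(\cF)$. We set
\[
D(\cF)=2\int_0^{Z(\cF)}\Delta_\cF(a)\,da.
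\]
If $\cF$ is $c$ times Lebesgue measure, then $Z(\cF)$ is distributed as $(4/c)^{1/3}\mathbb Z$, where $\mathbb Z$ has Chernoff's law, and $D(\cF)$ is distributed as $\mathbb D$.

Write $\sigma^2=h(r)(1-h(r))$, $\beta=h'(r)$ and $v=|h(r)-r|$. For inner $J$, write also
\[
\kappa=\kappa(r),\qquad t_*=\Big(\frac{v\kappa N}{b-1}\Big)^{1/(b-1)}.
\]
The time $t_*$ is the order of the time at which the last user passes $r$. Each theorem below specifies a rate $\delta=\delta_N$ and concerns
\[
\Omega_N=\frac{\hat h_N(r)-h(r)}{\beta\delta}.
\]
Our first result treats weak tipping points. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a standard Poisson process independent of $\mathbb Z$. For $1<b<2$, the variable $\mathbb S_b=\frac{2-b}{b-1}\sum_i\Gamma_i^{-1/(b-1)}$ is positive and stable of index $b-1$.

\begin{theorem}\label{thm1}
Let $J$ be inner with $1<b\le2$, and let $T/N^{1/(b+4)}\to\infty$. Put
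\[
H=\int_{N^{1/(b+4)}}^{T\wedge t_*}t^{1-b}\,dt,\qquad \delta=\Big(\frac{\sigma^2}{\beta^2\kappa NH}\Big)^{1/3}.
\]
Then $\Omega_N=O_P(1)$ and $2\log\lambda_N\dto\mathbb D$. Moreover:

\textup{(a)} if $b=2$ or $T=o(N^{1/(b-1)})$, then $\Omega_N\dto4^{1/3}\mathbb Z$;

\textup{(b)} if $b<2$ and $T/N^{1/(b-1)}\to\infty$, then $\Omega_N\dto(4/\mathbb S_b)^{1/3}\mathbb Z$.
\end{theorem}

For $b<2$ the rate is $(NT^{2-b})^{-1/3}$ until $T$ reaches $N^{1/(b-1)}$, and then it stops improving. The final rate is faster than $N^{-1/2}$ when $b<5/3$. The likelihood ratio confidence set of \cite{SBMR} has the correct asymptotic coverage throughout, even when the amount of information remains random in the limit.

For strong tipping points, let $\Lambda$ be a random planar lattice of covolume one, drawn independently of $\mathbb B$ from the $\mathrm{SL}_2(\mathbb R)$-invariant (Haar) probability measure. For $b>2$, define
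\[
\cF_{\Lambda,b}(I)=\sum_{(s,y)\in\Lambda:\ s>0,\ y/s\in I}s^{-b},\qquad
\mathbb Z_b=Z(\cF_{\Lambda,b}),\qquad \mathbb D_b=D(\cF_{\Lambda,b}).
\]

\begin{theorem}\label{thm2}
Let $J$ be inner with $b>2$, and let $T/N^{1/(b+4)}\to\infty$. Put
\[
\delta=\Big(\frac{\sigma^2}{\beta^2\kappa N}\Big)^{2/(b+4)}.
\]
Then $(\Omega_N,2\log\lambda_N)\dto(\mathbb Z_b,\mathbb D_b)$.
\end{theorem}

Thus the limit of the likelihood ratio statistic depends on the model only through $b$. The next result shows that $\mathbb Z_b$ is never a multiple of Chernoff's variable, which has all moments, and that $\mathbb D$ is not a universal limit.

\begin{proposition}\label{prop}
For each $b>2$ there is $c>0$ such that $\PP(\mathbb Z_b>z)\ge cz^{-(b+4)/(b-2)}$ for all large $z$. As $b\to\infty$, $\mathbb D_b\to0$ in probability.
\end{proposition}

In the remaining cases the noise is negligible, and the error comes from the gaps between observed fractions. Let $X_-<0<X_+$ be the values closest to zero, on either side, of $y/s$ over the points $(s,y)\in\Lambda$ with $0<s\le1$. These variables describe the distance from a random point to its neighbors in a Farey sequence; compare \cite{KZ}.

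\begin{theorem}\label{thm3}
Either let $J$ be outer and $Q=T\wedge(\log N/\rho(r))$, or let $J$ be inner, $T=o(N^{1/(b+4)})$ and $Q=T$. Put $\delta=Q^{-2}$. Then $\Omega_N\dto X_-$ and $\PP(\lambda_N=1)\to1$.
\end{theorem}

In particular, the condition on $T$ in Theorems~\ref{thm1} and~\ref{thm2} is a sharp threshold.

All of these rates are optimal. Fix a smooth function $\psi$ supported in $[-1,1]$, with $\psi(0)>0$ and $|\psi'|\le1/2$.

\begin{theorem}\label{thm4}
In the setting of any of Theorems~\ref{thm1}, \ref{thm2} and~\ref{thm3}, let $\eta=\epsilon_N\delta$ for any positive sequence $\epsilon_N\to0$, and let
\[
h_N(x)=h(x)+\beta\eta\,\psi((x-r)/\eta).
\]
Then the total variation distance between the laws of the data under $h$ and under $h_N$, given $r$, tends to zero in probability.
\end{theorem}

For large $N$, the function $h_N$ satisfies Assumption~\ref{a1}, has the same fixed points as $h$ with the same slopes, and has a bounded Lipschitz constant. Under $h$ or under $h_N$, every estimator errs by at least $\beta\psi(0)\eta/2$ with probability at least $1/2-o(1)$. So $\hat h_N$ attains the best possible rate over Lipschitz neighborhoods of $h$, without knowledge of the regime. The interval \eqref{ci} does the same.

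\begin{theorem}\label{thm5}
For every non-decreasing $h$, every $r\in(0,1)$, every $N\ge2$ and every $T$, without Assumptions~\ref{a1}--\ref{a3}, we have $\PP(h(r)\in\mathcal C_N)\ge1-\alpha$. In the setting of any of Theorems~\ref{thm1}, \ref{thm2} and~\ref{thm3}, the length of $\mathcal C_N$ is $O_P(\delta)$.
\end{theorem}

\section{Examples}\label{sec4}

\subsection{Two Preference Functions}
The simulations of \cite{SBMR} use $h(x)=\frac25x^2+\frac3{10}$. This function has a single fixed point, so both intervals are outer. With equal intensities, the error at a typical point therefore has exact order $(T\wedge\log N)^{-2}$.

The logistic rule $h(x)=1/(1+e^{-4b(x-1/2)})$ with $b>1$ has a tipping point of slope $b$ at $1/2$, between two attracting fixed points. As $b$ and $r$ vary it exhibits every row of Table~\ref{tab}. Stronger reinforcement makes the region between the attracting points harder to learn.

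\subsection{Fixed and Rational Points}
The proofs use Assumption~\ref{a3} only through the lattices
\begin{equation}\label{lat}
\Lambda(r,Q)=\{(t/Q,\,Q(k-rt)):t,k\text{ integers}\},\qquad Q=\delta^{-1/2}.
\end{equation}
Suppose instead that $r\in J$ is fixed and badly approximable, for example a quadratic irrational. Then these lattices stay in a compact set, and their limits have no non-zero point on the axes. Theorem~\ref{thm1} then holds as stated. Theorem~\ref{thm2} holds along subsequences, with $\Lambda$ replaced by the limiting lattice.

Rounding a typical $r$ with an error $o(\delta)$ does not change the limit of \eqref{lat}. The results therefore also apply to typical fractions with large denominators. A fixed rational $r$ is exceptional, since a positive proportion of the users visit it.

\section{Conclusion}\label{sec5}

The precision with which a preference probability can be learned is set by the tipping point from which users arrive, and the classical pivot survives when its slope is at most two. We have not treated the fixed points themselves, the boundary case $T\asymp N^{1/(b+4)}$, or unequal intensities. We also do not know how the quantiles of $\mathbb D_b$ compare with those of $\mathbb D$ for a given $b>2$. In that regime \eqref{ci} is the interval whose coverage we can guarantee.

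\section{Proofs of the Theoretical Results}\label{sec6}

The letters $c,C$ denote positive constants that may change from line to line. We write ``whp'' for ``with probability tending to one''.

\subsection{A Single User}

\begin{proof}[Proof of Proposition~\ref{llt}]
(a) Let $J^*$ be the open interval between the two fixed points adjacent to $u$, and put
\[
\varphi(x)=\exp\Big(-\int_u^x\frac{h'(y)-b}{h(y)-y}\,dy\Big),\qquad w_t(k)=\frac{t^bp_t(k)}{\varphi(k/t)}.
\]
The integrand is $C^1$ on $J^*$, so $\varphi$ is $C^2$, and $(h\varphi)'-x\varphi'=b\varphi$. This is the equation stated for $\kappa$. It suffices to show that $w_t(k)$ tends to a positive constant, uniformly for $k/t$ in compact subsets of $J^*$.

Let $x=k/t$ and $\epsilon=1/(t-1)$, and put
\[
e_1=(h\varphi)(x-(1-x)\epsilon),\qquad e_0=((1-h)\varphi)(x+x\epsilon).
\]
The forward equation for $p_t$ reads
\[
w_t(k)=(1+\epsilon)^b\varphi(x)^{-1}\big[e_1w_{t-1}(k-1)+e_0w_{t-1}(k)\big].
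\]
Taylor's formula gives $e_1+e_0=(1-b\epsilon)\varphi(x)+O(\epsilon^2)$. Hence
\begin{equation}\label{rec}
w_t(k)=(1+O(t^{-2}))\big[\pi_t(x)w_{t-1}(k-1)+(1-\pi_t(x))w_{t-1}(k)\big].
\end{equation}
Here $\pi_t=e_1/(e_1+e_0)$ satisfies $\pi_t=h+O(1/t)$ and $\pi_t'=h'+O(1/t)$ on compact sets.

Take compact intervals $E_1,E_2\subset J^*$, with $u$ interior to $E_1$ and $E_1$ interior to $E_2$. Run a chain backwards in time from $K_t=k$, where $k/t\in E_1$. With $X_s=K_s/s$, let $K_{s-1}=K_s-1$ with probability $\pi_s(X_s)$, and $K_{s-1}=K_s$ otherwise. Stop the chain when $X_s$ leaves $E_2$.

Let $x_1<x_2$ be the right endpoints of $E_1,E_2$. Suppose the chain leaves to the right at a large time $s$, and let $s'>s$ be the smallest index with $X_{s'}\le x_1$. As $l$ goes from $s'-1$ down to $s$, the quantity $K_l-x_1l$ climbs from at most $1$ to at least $(x_2-x_1)s$. Its increments are bounded, with conditional mean at most $x_1-h(x_1)+O(1/s)\le-c$. By Azuma's inequality this has probability at most $Ce^{-cs'}$. Summing over $s'$ and treating the left side in the same way, an exit at time $s$ has probability at most $Ce^{-cs}$. At such an exit $w_s\le Cs^b$. Iterating \eqref{rec} gives, for all large $m$ and all $t\ge m$,
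\begin{equation}\label{fk}
w_t(k)=(1+O(1/m))\,\EE[w_m(K_m);\text{ no exit down to time }m]+O(e^{-cm}).
\end{equation}

Fixing $m$ shows that $w_t(k)$ is bounded on $E_1$, and hence on every compact subset of $J^*$. The exit terms are non-negative, $w_m>0$, and the probability of no exit is at least $1/2$. So $w_t(k)$ is also bounded away from zero.

Now take $E_2$ so small that $h'\ge1+2\gamma$ on it, for some $\gamma>0$. Run two chains from $E_1$ at time $t$, using the same uniform variables. Their difference never changes sign, and stays at zero once it gets there. Until an exit, its absolute value is multiplied in mean by at most $1-(1+\gamma)/s$ at step $s$. The probability that the chains have neither met nor exited by time $m$ is therefore at most $Ct(m/t)^{1+\gamma}$. Let $t\to\infty$ and then $m\to\infty$ in \eqref{fk}. It follows that the oscillation of $w_t$ on a fixed neighborhood of $u$ tends to zero.

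For general $E_1,E_2$, we have $(x-u)(h(x)-x)\ge c(x-u)^2$ on $E_2$, and so
\[
\EE[(X_{s-1}-u)^2\mid X_s]\le(1-c/s)(X_s-u)^2+Cs^{-2}.
\]
Thus $\limsup_{t}\EE[(X_m-u)^2;\text{ no exit}]\le C/m$, uniformly in the starting point. By \eqref{fk}, $w_t(k)-w_m(\lfloor um\rfloor)\to0$ uniformly as $t\to\infty$ and then $m\to\infty$. The Cauchy criterion completes the proof.

(b) By \cite[Theorem 4 and Corollary 5]{Franchini}, the limit $\rho(x)=-\lim t^{-1}\log p_t(\lfloor xt\rfloor)$ exists, and it lies in $(0,\infty)$ for $x$ in an outer interval. Since $h$ is bounded away from $0$ and $1$, we have $p_{t+l}(k+j)\ge c^lp_t(k)$ for $0\le j\le l$. If $|k/t-x|\le\eta$, use this with $l=\lceil C\eta t+C\rceil$ to compare $p_t(k)$ with $p_{t\pm l}(\lfloor x(t\pm l)\rfloor)$. We obtain $|t^{-1}\log p_t(k)+\rho(x)|\le C\eta+o(1)$, which gives both continuity and uniformity.
\end{proof}

\subsection{The Profile Likelihood and Its Limit}

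The next lemma is a version of the switching relation \cite{GJ} that also covers the likelihood ratio.

\begin{lemma}\label{prof}
Let
\[
\Delta(\theta)=\max_{x\le r}(G-\theta F)(x,r]+\min_{x\ge r}(G-\theta F)(r,x].
\]
If there are observed points on both sides of $r$, then
\[
\hat h_N(r)=\min\{\theta\in[0,1]:\Delta(\theta)\le0\},\qquad
\log\lambda_N=\int_{h(r)}^{\hat h_N(r)}\frac{\Delta(\theta)}{\theta(1-\theta)}\,d\theta.
\]
\end{lemma}

\begin{proof}
Let $g^-$ and $g^+$ be the separate isotonic fits to the observations with $R\le r$ and with $R>r$. The maximizer defining $\ell(\theta)$ is $g^-\wedge\theta$ on the left and $g^+\vee\theta$ on the right \cite{BW}. Differentiating,
\[
\theta(1-\theta)\ell'(\theta)=\sum_{g^->\theta}(U-\theta)+\sum_{g^+<\theta}(U-\theta).
\]
By the convex minorant description of $g^\pm$, these two sums are the two terms of $\Delta(\theta)$. The function $\Delta$ is continuous and non-increasing. The maximizers of $\ell$ are the values between the unconstrained fits at the two observed points adjacent to $r$, and the smallest of them is $\hat h_N(r)$.
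\end{proof}

\begin{lemma}\label{limlem}
If $\cF$ is admissible, then almost surely $\Delta_\cF$ is continuous and decreases strictly from $+\infty$ to $-\infty$. If $\cF$ is $c$ times Lebesgue measure, then $Z(\cF)\stackrel d=(4/c)^{1/3}\mathbb Z$ and $D(\cF)\stackrel d=\mathbb D$.
\end{lemma}

\begin{proof}
Since $\mathbb B(t)=o(|t|)$, as $x\to\infty$ we have
\begin{equation}\label{drift}
\cY((0,x],a)\to+\infty,\qquad \cY((-x,0],a)\to-\infty.
\end{equation}
So the two terms of $\Delta_\cF$ are finite. They are non-increasing in $a$, and respectively convex and concave, hence continuous. The first tends to $+\infty$ as $a\to-\infty$, and the second to $-\infty$ as $a\to+\infty$.

The masses $\cF(-1/i,0]$ are positive and tend to zero. By Blumenthal's zero-one law, the first term is therefore positive for every $a$. Its supremum may then be restricted to intervals whose mass is bounded below, so it is strictly decreasing.

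For Lebesgue measure, let $g^\pm$ be the slopes of the one-sided convex minorants of $\mathbb B(x)+x^2/2$. Then $\Delta_\cF(a)=\int(g^--a)_+-\int(a-g^+)_+$. Write $Z=Z(\cF)$. The slope $g$ of the two-sided minorant equals $g^-\wedge Z$ on the left and $g^+\vee Z$ on the right, and $g(0)=Z$. The constrained slope $g^0$ is obtained by replacing $Z$ with $0$. Hence
\[
\int\big(g^2-(g^0)^2\big)=-2\int_0^Za\,\Delta_\cF'(a)\,da=D(\cF).
\]
The left side is the integral that defines $\mathbb D$. The stated laws, for all $c$, now follow from Brownian scaling \cite{BW}.
\end{proof}

\subsection{Reductions}\label{red}

Call a lattice \emph{generic} if it has no non-zero point on the axes and, in the case of Theorem~\ref{thm3}, none on the line $s=1$. A Haar lattice is almost surely generic. By Kronecker's theorem, a generic lattice has infinitely many points in the strip $0<s<1$ on each side of the horizontal axis. So $X_\pm$ are well defined. The slopes of a lattice are dense, and the count \eqref{count} below gives local finiteness, so $\cF_{\Lambda,b}$ is admissible for $b>2$.

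We use the equidistribution of expanding horocycles in the following form \cite[Theorem 4]{Marklof}. If $r$ has a density and $Q\to\infty$ is non-random, then $(r,\Lambda(r,Q))\dto(r,\Lambda)$, with $\Lambda$ Haar distributed and independent of $r$.

Our $Q=\delta^{-1/2}$ depends on $r$. Pass to a subsequence along which $T/\log N$ and, for inner $J$, $T/N^{1/(b-1)}$ converge in $[0,\infty]$. Then $Q$ is a non-random sequence times a function of $r$ that converges locally uniformly to a positive continuous function. Haar measure is invariant under diagonal matrices, so the convergence persists. By Skorokhod's representation we may assume from now on that
\[
r=r_N\to r_0\in J\text{ is non-random},\qquad \Lambda_N:=\Lambda(r,Q)\to\Lambda\text{ with $\Lambda$ fixed and generic}.
\]

We take $h(r_0)>r_0$. The other case differs only in the direction in which users cross $r_0$. Fix a small compact neighborhood $V=[r_-,r_+]\subset J$ of $r_0$ such that $h(r_-)>r_+$ and $\min_Vh'\ge\frac12\max_Vh'$.

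Next we discard all observations with $R_t\in V$ and $t>n$. Here
\[
n=T\wedge\lfloor At_*\rfloor\ \text{ for Theorems~\ref{thm1} and~\ref{thm2}},\qquad
n=T\wedge\lfloor2Q\rfloor\ \text{ for Theorem~\ref{thm3}},
\]
and $A\ge1$ is fixed. For Theorem~\ref{thm3}, whp nothing is discarded: either $n=T$, or this follows from Proposition~\ref{llt}(b) when $V$ is small.

For the other two theorems, a visit to $V$ during $[t,2t]$ forces $ct$ visits to a slightly larger interval during $[t,3t]$. By Proposition~\ref{llt}(a) and Markov's inequality, this has probability at most $Ct^{1-b}$. Summing over dyadic $t\ge At_*$ and over users, something is discarded with probability at most $CA^{1-b}$. It is thus enough to treat the reduced data and finally let $A\to\infty$. From now on $F$ and $G$ refer to the reduced data, and constants may depend on $A$.

For $b<2$ let $\omega=\lim T/t_*$. We call $b<2$, $\omega>0$ the \emph{stable case}. In the settings of Theorems~\ref{thm1} and~\ref{thm2}, the definitions give
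\begin{equation}\label{scales}
n/Q\to\infty,\qquad n\delta^3=O(1),\qquad\text{and}\quad n\delta^3\to0\ \text{ outside the stable case}.
\end{equation}
For $b>2$ this uses $1/(b-1)<6/(b+4)$. For $b\le2$, the ratio $H^{-1}\int_Q^nt^{1-b}dt$ is bounded, and it tends to $1$ outside the stable case. Also $Q^{2-b}/H\to0$.

\subsection{Moment Bounds}

Let $M(I)$ be the sum of $U^{(j)}_{t+1}-h(R^{(j)}_t)$ over the observations with $R^{(j)}_t\in I$. Ordering the observations by time, and then by user, makes $M(I)$ the terminal value of a martingale. By Hoeffding's lemma, $\EE\exp(\pm\theta M(I)-\theta^2F(I)/8)\le1$. Therefore
\begin{equation}\label{hoef}
\PP(\pm M(I)>\lambda F(I)+z)\le e^{-8\lambda z},\qquad\lambda,z>0.
\end{equation}
For $I\subset V$, put $\mu(I)=\EE F(I)$ and $\nu(I)=\mu(I)+n|I|$.

\begin{lemma}\label{mom}
For every interval $I\subset V$,
\[
\operatorname{Var}F(I)\le C(1+n|I|)\mu(I),\qquad
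\EE\sup_{I'\subset I}M(I')^4\le C(1+\nu(I))^2,
\]
where the supremum is over intervals.
\end{lemma}

\begin{proof}
Generate one user's choices as $U_{t+1}=\mathbf 1\{\xi_{t+1}\le h(R_t)\}$ from independent uniform variables, and fix $c_1\in(r_+,h(r_-))$. With a probability $p_0>0$, independently of the past up to time $t$, at least $c_1l$ of $\xi_{t+1},\dots,\xi_{t+l}$ are below $h(r_-)$ for every $l\ge1$. If this happens and $R_t\in I$, then $S_{t+l}\ge S_t+c_1l$ for all $l$, by induction. The user then never visits $I$ after time $t+t|I|/(c_1-r_+)$.

Let $L_t$ count the visits to $I$ during $[t,n]$, and put $L=L_1$ and $m=1+n|I|$. By the Markov property, $L_t/m$ has a uniformly exponential tail given the past. Since $L^p\le p\sum_{t\le n}\mathbf 1\{R_t\in I\}L_t^{p-1}$, we get
\[
\EE L^p\le Cm^{p-1}\EE L,\qquad p=2,4.
\]
This gives the variance bound. By Rosenthal's inequality it also gives $\|F(I)\|_4\le C(1+\nu(I))$, and then Burkholder's inequality gives $\EE M(I)^4\le C(1+\nu(I))^2$; see \cite{HH} for both inequalities.

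Cut $I$ into $O(1+\nu(I))$ consecutive intervals $I_i$, each a single point or of $\nu$-mass at most one. A theorem of \cite{Moricz} states that if $\EE(\zeta_i+\dots+\zeta_j)^4\le(u_i+\dots+u_j)^2$ for all $i\le j$, then $\EE\max_j(\zeta_1+\dots+\zeta_j)^4\le C(\sum u_i)^2$. Apply it with $\zeta_i=M(I_i)$ and $u_i=C(1+\nu(I_i))$. This controls unions of consecutive $I_i$.

A general $I'$ differs from such a union by parts of at most two $I_i$ that are not single points. On these parts $|M|\le F(I_i)$, and the sum of $\EE F(I_i)^4$ over all such $i$ is at most $C(1+\nu(I))$.
\end{proof}

\subsection{The Local Design}

We rescale around $r$. Put $V_N=(V-r)/\delta$ and
\[
F_N(I)=\frac{\beta^2\delta^2}{\sigma^2}F(r+\delta I),\qquad
M_N(I)=\frac{\beta\delta}{\sigma^2}M(r+\delta I),\qquad \mu_N=\EE F_N.
\]
With $g_N(y)=(h(r+\delta y)-h(r))/(\beta\delta)$ and $\theta_a=h(r)+\beta\delta a$, put
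\[
Y_N(I,a)=M_N(I)+\int_I(g_N-a)\,dF_N=\frac{\beta\delta}{\sigma^2}(G-\theta_aF)(r+\delta I).
\]
Define $\Delta_N$ from $Y_N$ as in \eqref{limit}. Lemma~\ref{prof} gives, whp,
\begin{equation}\label{rep}
\Omega_N=\min\{a:\Delta_N(a)\le0\},\qquad
2\log\lambda_N=2\int_0^{\Omega_N}\frac{\sigma^2\Delta_N(a)}{\theta_a(1-\theta_a)}\,da.
\end{equation}

The fraction $k/t$ corresponds to the point $(s,y)=(t/Q,Q(k-rt))$ of $\Lambda_N$, and its rescaled position $(k/t-r)/\delta$ is exactly the slope $y/s$. Write $\Lambda_N$ as the image of $\Lambda$ under matrices tending to the identity, so that the points of the two lattices correspond.

\begin{lemma}\label{design}
In the settings of Theorems~\ref{thm1} and~\ref{thm2}, $\mu_N([-x,x]\cap V_N)\le Cx^{b+1}$ for $x\ge1$. Further, let $I$ be a bounded interval.

\textup{(a)} If $b>2$, obtain $I_N$ from $I$ by moving each endpoint that is the slope of a point of $\Lambda$ to the slope of the corresponding point of $\Lambda_N$. Then $\mu_N(I_N)\to\cF_{\Lambda,b}(I)$, and $F_N(I_N)$ has the same limit in probability.

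\textup{(b)} If $b\le2$, then $\limsup\mu_N(I)\le C|I|$. Outside the stable case, $F_N(I)\to|I|$ in probability.

\textup{(c)} In the stable case, let $m=\lfloor t_*/\log N\rfloor$. The times $t\le3m$ contribute $o(1)$ to $\mu_N(I)$, and $F_N(I)=\Theta_N|I|+o_P(1)$. Here $\Theta_N$ depends only on the first $m$ choices of the users, and
\[
\Theta_N\dto\Theta=\frac{2-b}{b-1}(\omega\wedge1)^{b-2}\sum_i\Gamma_i^{-1/(b-1)}\mathbf 1\{\Gamma_i^{-1/(b-1)}\le\omega\wedge A\}>0.
\]
\end{lemma}

\begin{proof}
Let $I\subset[-x,x]$ with $x\ge1$. The lattices $\Lambda_N$ have fundamental domains of bounded diameter. So, for $S\ge1$, the triangle $\{0<s\le S,\ y/s\in I\}$ contains $|I|S^2/2+O(xS)$ of their points. Their shortest vectors are bounded below, so these points have $s\ge c/x$. Partial summation gives
\begin{equation}\label{count}
\Sigma_N(I,S):=\sum_{(s,y)\in\Lambda_N:\ 0<s\le S,\ y/s\in I}s^{-b}=|I|\int_1^Ss^{1-b}ds+O(x^{b+1}).
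\end{equation}
For $b>2$ it also shows that the terms with $s>S$ sum to $O(xS^{2-b})$.

Put $c_N=\beta^2\kappa NQ^{-b-4}/\sigma^2$. This equals $1$ if $b>2$, and $Q^{2-b}/H\to0$ if $b\le2$. By Proposition~\ref{llt}(a), $\mu_N(I)\le Cc_N\Sigma_N(I,n/Q)$ for $I\subset V_N$. For bounded $I$ the constant $C$ becomes an asymptotic equality, since the denominators involved are at least $cQ/x\to\infty$.

The first claim and the limits of $\mu_N$ in (b) now follow from \eqref{count} and Section~\ref{red}. For (a), the finitely many terms with $s\le S$ converge, and the rest is uniformly small. By Lemma~\ref{mom}, $\operatorname{Var}F_N(I)\le C(\delta^2+n\delta^3|I|)\mu_N(I)$. This tends to zero outside the stable case, by \eqref{scales}. So (a) and (b) hold.

For (c), formula \eqref{count} shows that the times $t\le3m$ contribute $O((m/t_*)^{2-b})+o(1)=o(1)$. For later times we compare each user with the flow $\phi_s$ of $\dot x=h(x)-x$. We have
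\[
R_{t+1}-R_t=\frac{h(R_t)-R_t}{t+1}+\frac{U_{t+1}-h(R_t)}{t+1}.
\]
By Azuma's maximal inequality, the partial sums of the last term from time $m$ onwards stay below $m^{-0.45}$ in absolute value, except with probability $2e^{-cm^{0.1}}$. Eventually $m\ge N$, so whp this holds for all users. Since $\delta\asymp t_*^{-1/3}$, Gronwall's inequality then gives, for all users,
\begin{equation}\label{fluid}
\max_{m\le t\le n}|R_t-\phi_{\log(t/m)}(R_m)|\le C(n/m)^Cm^{-0.45}=o(\delta).
\end{equation}

If $u<R_m<r$, let $\tau$ be the time $t$ at which $\phi_{\log(t/m)}(R_m)=r$. Otherwise put $\tau=0$. Then $\tau>t\ge2m$ exactly when $u<R_m<x_t:=\phi_{-\log(t/m)}(r)$. The function $\Psi(x)=(h(x)-x)\kappa(x)$ satisfies $\Psi'(x)=(b-1)\kappa(x)$, so $\Psi(\phi_s(x))=e^{(b-1)s}\Psi(x)$. In particular $x_t-u\asymp(m/t)^{b-1}$, which is much larger than $1/m$ for $t\le2At_*$. Uniformly for $2m\le t\le2At_*$, Proposition~\ref{llt}(a) gives
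\[
N\,\PP(\tau>t)\sim Nm^{1-b}\int_u^{x_t}\kappa(x)\,dx=\frac{Nm^{1-b}\Psi(x_t)}{b-1}=(t/t_*)^{1-b}.
\]
Hence, on compact subsets of $(0,2A)$, the points $\tau_j/t_*$ converge to the Poisson process $\{\Gamma_i^{-1/(b-1)}\}$. Those between $2m/t_*$ and $\epsilon$ have expected sum $O(\epsilon^{2-b})$. Also, whp no $\tau_j/n$ is within $C\delta$ of $1$.

The flow passes $r$ at speed $v/\tau$. By \eqref{fluid}, a user with $2m<\tau\le n$ therefore visits $r+\delta I$ a total of $(|I|+o(1))\delta\tau/v$ times, uniformly over such users. No other user visits it during $(3m,n]$. So the claim holds with
\[
\Theta_N=\frac1{v\kappa NH}\sum_j\tau_j\mathbf 1\{2m<\tau_j\le n\},
\]
because $v\kappa NH\sim\frac{b-1}{2-b}(\omega\wedge1)^{2-b}t_*$.
\end{proof}

\subsection{Localization}

\begin{lemma}\label{loc}
In the setting of any of Theorems~\ref{thm1}, \ref{thm2} and~\ref{thm3}, fix $a_0>0$. For all large $K$, with probability at least $1-CK^{-2}-o(1)$,
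\[
Y_N((K,x],a)\ge-1\quad\text{and}\quad Y_N((-x,-K],a)\le1\qquad\text{for all }x>K,\ |a|\le a_0.
\]
\end{lemma}

\begin{proof}
We prove the first inequality; the second is symmetric. For large $x$, let $B=(x,2x]\cap V_N$, and let $W(x)$ be the supremum of $|M_N(I)|-xF_N(I)/8$ over intervals $I\subset B$. We claim that
\begin{equation}\label{block}
\PP(W(x)>x^{-1/2})\le Cx^{-2}.
\end{equation}

We cut $B$ into consecutive cells, whose number is bounded by a power of $x$. Cells that are not single points are called \emph{proper}. There are three cases.

For Theorem~\ref{thm3}, cut at all the fractions with denominator at most $n$. There are $O(x)$ of them in $r+\delta B$, as they are $n^{-2}$-separated and $n\le2Q$. Proper cells then contain no observation.

For the other theorems, Lemma~\ref{design} and \eqref{scales} give $\delta^2\nu(r+\delta B)\le Cx^{b+1}$. Put $\eta=x^{-b-5}$. If $\eta<\delta^2$, again cut at all the fractions with denominator at most $n$. Their number is $O(n^2)=O(\delta^{-6})=O(\eta^{-3})$.

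If $\eta\ge\delta^2$, use $O(x^{b+1}/\eta)$ cells such that each proper cell $I$ has $\delta^2\nu(r+\delta I)\le\eta$. By Lemma~\ref{mom}, the sum over proper cells of $\EE\sup M_N(I')^4$, with $I'$ ranging over subintervals of the cell, is at most $Cx^{b+1}\eta=Cx^{-4}$.

In all three cases, except with probability $Cx^{-2}$, no subinterval of a proper cell has $|M_N|>x^{-1/2}/3$. If $I$ is a union of consecutive cells, then \eqref{hoef} gives
\[
\PP\big(|M_N(I)|>xF_N(I)/8+x^{-1/2}/3\big)\le2e^{-c\sqrt x}.
\]
A union bound over these $I$ proves \eqref{block}.

Apply \eqref{block} with $x=2^iK$ for all $i\ge0$. For large $K$ we have $\sum_i(2^iK)^{-1/2}\le1$, and $g_N(y)-a\ge y/4$ for $y>K$ in $V_N$. So, with probability at least $1-CK^{-2}$,
\[
Y_N((K,x],a)\ge-1+\frac18\int_{(K,x]}y\,F_N(dy)\qquad\text{for all }x\in V_N,\ x>K.
\]

It remains to go beyond $V$. A fixed rational in $(r_0,r_+)$ is visited at least $cN$ times whp. So at the right endpoint of $V_N$ the last integral is at least $c\delta N$. To the right of $V$ we have $h-\theta_a\ge c$, and there are at most $(T+1)^2$ possible design points. By \eqref{hoef} and a union bound, whp $(G-\theta_aF)(r_+,y]\ge-C\log(NT)$ for all $y>r_+$ and $|a|\le a_0$. After rescaling, this loss is $o(\delta N)$ by Assumption~\ref{a2}.
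\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorems~\ref{thm1} and~\ref{thm2}]
Let $\cF$ be $\cF_{\Lambda,b}$ if $b>2$, and $\Theta$ times Lebesgue measure in the stable case, with $\Theta$ independent of $\mathbb B$. In the remaining cases let $\cF$ be Lebesgue measure. Fix $K$ such that $\pm K$ are not atoms of $\cF$. Let $\Delta_N^K$ and $\Delta_\cF^K$ be defined as in \eqref{limit}, with $x$ restricted to $[-K,K]$.

Given $\eta>0$, cut $(-K,K]$ into finitely many consecutive cells $I_i$, with $0$ as a cut point. Choose them so that every cell is either a single atom of $\cF$, or has length and limiting $\mu_N$-mass at most $\eta$. If $b>2$, move the cells with $N$ as in Lemma~\ref{design}(a).

The martingales $M_N(I_i)$ have increments $O(\delta)$. They are orthogonal, and their predictable variations are $(1+o(1))F_N(I_i)$. By Lemma~\ref{design} and the martingale central limit theorem \cite[Corollary 3.1]{HH},
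\[
\big(F_N(I_i),M_N(I_i)\big)_i\dto\big(\cF(I_i),\cM(I_i)\big)_i.
\]
In the stable case we apply that theorem conditionally on the first $m$ choices of all users. This is legitimate because the earlier observations are negligible, and $\Theta_N$ is determined by the conditioning.

Now restrict the supremum and infimum in $\Delta_N^K(a)$ to unions of cells, and replace $g_N$ by a constant on each cell. Since $g_N(y)\to y$ uniformly on $[-K,K]$, the error is at most a constant times
\[
\max_i\sup_{I\subset I_i}|M_N(I)|+\max_iF_N(I_i)+(\eta+o(1))F_N[-K,K].
\]
Here the maxima are over the cells that are not single points. By Lemma~\ref{mom}, the fourth moment of the first term is at most $C\sum_i(\delta^2+\mu_N(I_i)+|I_i|)^2\le C\eta+o(1)$, with the sum over the same cells. So the error tends to zero in probability as $N\to\infty$ and then $\eta\to0$. The same approximation holds for $\Delta_\cF^K$, by the continuity of $\mathbb B$. Hence the finite-dimensional laws of $\Delta_N^K$ converge to those of $\Delta_\cF^K$. Likewise $Y_N((0,K],a)$ and $Y_N((-K,0],a)$ converge in law to their counterparts for $\cY$.

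Suppose that the event in Lemma~\ref{loc} occurs, that $Y_N((0,K],a_0)>1$, and that $Y_N((-K,0],-a_0)<-1$. Then $\Delta_N=\Delta_N^K$ on $[-a_0,a_0]$. By \eqref{drift}, the probability of these three events tends to one as $N\to\infty$ and then $K\to\infty$. So the finite-dimensional laws of $\Delta_N$ converge to those of $\Delta_\cF$.

The functions $\Delta_N$ are monotone and the limit is continuous, so the convergence in law is locally uniform. By \eqref{rep} and Lemma~\ref{limlem},
\[
(\Omega_N,2\log\lambda_N)\dto(Z(\cF),D(\cF)).
\]
Outside the stable case the limit does not depend on $A$, and it is the one claimed. In the stable case $D(\cF)\stackrel d=\mathbb D$ whatever the value of $\Theta$, and $Z(\cF)\stackrel d=(4/\Theta)^{1/3}\mathbb Z$. As $A\to\infty$, the variable $\Theta$ converges to a finite positive limit, which is $\mathbb S_b$ when $\omega=\infty$. Every subsequence has a further subsequence of the kind treated, so the theorems follow.
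\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Fix a large $K>\max|X_\pm|$ such that $\pm K$ are not slopes of $\Lambda$. The possible design points in $[-K,K]$ correspond to the finitely many points of $\Lambda$ with $|y|\le Ks$ and $0<s\le2$, allowing a small margin in $s$.

Consider such a point, and the corresponding fraction $k/t$. If $s>1$, then either $t>T$, or $Np_t(k)\to0$ by Proposition~\ref{llt}(b). So whp no user is observed at $(t,k)$. If $s<1$, then $t\le n$ and $Np_t(k)/Q^4\to\infty$. Indeed, $Np_t(k)\ge N^c$ for outer $J$, and $Np_t(k)\asymp NT^{-b}$ for inner $J$.

Thus whp the design in $[-K,K]$ consists of finitely many points $x_{i,N}$, converging to the slopes $x_i$ of the lattice points with $s<1$. Moreover $F_N\{x_{i,N}\}\to\infty$ in probability. By \eqref{hoef}, $M_N\{x_{i,N}\}=o_P(F_N\{x_{i,N}\})$, so
\[
Y_N(\{x_{i,N}\},a)=(x_i-a+o_P(1))\,F_N\{x_{i,N}\}.
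\]
If $X_-<a<X_+$, these terms tend to $+\infty$ on the right of $0$ and to $-\infty$ on the left. By Lemma~\ref{loc}, and since $K$ is arbitrary, whp $\Delta_N(a)=0$. If $a<X_-$, then whp the infimum in $\Delta_N(a)$ is still zero, while the supremum is positive. So $\Omega_N\to X_-$ in probability, by \eqref{rep}. Finally, $\Delta_N(0)=0$ means that $h(r)$ maximizes $\ell$, that is, $\lambda_N=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm4}]
For Theorems~\ref{thm1} and~\ref{thm2} we have $F_N[-1,1]=O_P(1)$. For Theorem~\ref{thm3}, whp $F_N[-\epsilon_N,\epsilon_N]=0$. Hence under $h$, for the original data as well as the reduced data,
\begin{equation}\label{small}
\eta^2F[r-\eta,r+\eta]\to0\quad\text{in probability}.
\end{equation}
Let $\mathcal L$ be the log-likelihood ratio of $h_N$ to $h$. Its increments vanish except at observations in $[r-\eta,r+\eta]$, where their conditional means and second moments are $O(\eta^2)$. Stop the sum after $\epsilon\eta^{-2}$ such observations. The stopped sum has second moment $O(\epsilon)$ for $\epsilon\le1$, and by \eqref{small} it equals $\mathcal L$ whp. So $\mathcal L\to0$ in probability, and the total variation distance $\EE(1-e^{\mathcal L})_+$ tends to zero.
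\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm5}]
Condition on the first half of the sample, and let $M''$ be the martingale of the second half. By monotonicity, $h(r)F''(I_i^+)\le G''(I_i^+)-M''(I_i^+)$. So \eqref{hoef} with $\lambda=\epsilon_i$ gives $\PP(h(r)>h_i^+)\le\alpha2^{-i-2}$. The same bound holds for $\PP(h(r)<h_i^-)$, and summing over $i$ proves the coverage statement.

Lemma~\ref{design} and the proof of Theorem~\ref{thm3} apply to each half of the sample with the same $\delta$. Halving the sample only halves the limiting design, or thins the Poisson process. So, for each half, both $[r-K\delta,r]$ and $[r,r+K\delta]$ contain at least $\delta^{-2}$ observations, with probability tending to one as $N\to\infty$ and then $K\to\infty$.

On this event some $\epsilon_i$ lies in $[K\delta,2K\delta)$. By \eqref{small}, which holds for every $\eta=o(\delta)$, we have $\delta/\hat\epsilon=O_P(1)$. So this index $i$ is $O_P(1)$. By \eqref{hoef}, $|M''(I_i^\pm)|\le\epsilon_iF''(I_i^\pm)+O_P(1/\epsilon_i)$. Since $h$ is Lipschitz,
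\[
|h_i^\pm-h(r)|\le C\epsilon_i+\frac{O_P(1)}{\epsilon_iF''(I_i^\pm)}=O_P(\delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Write $\cF=\cF_{\Lambda,b}$ and put $\epsilon=z^{-3/(b-2)}$. Consider the event that $\Lambda$ has a primitive vector $(s_0,y_0)$ with $\epsilon\le y_0\le2\epsilon$ and $|s_0|\le y_0/(4z)$. For large $z$ there is at most one such vector. By Siegel's formula \cite{Siegel}, the mean number of primitive vectors in a set is its area divided by $\zeta(2)$. So the event has probability of order $\epsilon^2/z=z^{-(b+4)/(b-2)}$.

On this event, $\Lambda$ lies on the lines $sy_0-ys_0=j$ with $j$ an integer. The points with $s>0$ and slope in $(-z,0]$ have $j\ge1$. On the $j$-th line they have $s\asymp j/\epsilon$, and their number is of order $zj/\epsilon^2$. The same holds for slopes in $(0,2z]$. Thus $\cF(-z,0]$ and $\cF(0,2z]$ both have order $z\epsilon^{b-2}=z^{-2}$. Now
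\[
\Delta_\cF(z)\ge\cM(-z,0]-2z\cF(-z,0]-2z\cF(0,2z]+\inf_{t\ge0}(\mathbb B(t)+zt).
\]
After multiplication by $z$, the first term is normal with variance of order one, and the next two are bounded. The last is independent of the first and has a fixed law. So $\Delta_\cF(z)>0$ with conditional probability at least $c$, which proves the tail bound.

For the second claim, fix $\Lambda$ with no non-zero point on the axes or on $s=1$. As $b\to\infty$, we have $f:=\cF(X_-,X_+)\to0$ and $\cF\{X_\pm\}\to\infty$. The infimum in $\Delta_\cF(0)$ is at most zero, and at least
\[
\inf_{0\le t\le f}\mathbb B(t)-\sup_{t\ge\cF\{X_+\}}\big(-\mathbb B'(t)-X_+t\big)_+
\]
for a Brownian motion $\mathbb B'$. So it tends to zero in probability, and so does the supremum, by symmetry. The two large atoms give $\Delta_\cF(X_--1)\to+\infty$ and $\Delta_\cF(X_++1)\to-\infty$. Hence $Z(\cF)=O_P(1)$, and $D(\cF)\le2|Z(\cF)\Delta_\cF(0)|\to0$ in probability.
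\end{proof}

\end{document}
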